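# A SQUARE-ROOT LAW FOR MARKOVIAN JUMP SLIDING DYNAMICS WITH MODE-DEPENDENT DELAYS AND UNKNOWN TRANSITION RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the classical Krasovskii linear matrix inequality (LMI) must be tightened when a delay jumps with a Markov chain whose rates are unknown. The chain is time-homogeneous with $N$ modes. Each mode has a deterministic delay in $[h_1,h_2]$ whose derivative is at most a constant below one. The LMI has mode-independent variables, and its delay weight carries a multiplier $\kappa$. We prove that the least multiplier guaranteeing mean-square stability for all transition rates has order $1+\sqrt{N(1-h_1/h_2)}$, with explicit constants. For arbitrary switching it is exactly $N$. The result includes $h_1=0$, where the mean-square small-gain argument gives only $N$. If the exit rates of some modes have a known bound, only the other modes are counted under the root, at an additive cost. A sliding mode design follows for plants whose input matrices have a common range.

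## 1. Introduction

A Markovian jump system switches among finitely many dynamics according to a Markov chain. The transition rates are often hard to identify, which has led to stability criteria for partly unknown rates [2, 3].

Mode-dependent delays add a difficulty. When the delay jumps, the system may read the same past value several times, and a stability test must pay for these repeated readings. The standard functional [4, 5] multiplies its delay weight by $1+\eta(h_2-h_1)$, where $\eta$ is the largest exit rate. This factor is infinite if even one exit rate has no known bound. One can instead treat the $N$ delays separately, as in multiple-delay analysis [6]. This costs a factor $N$ and covers all switching signals. Further sufficient conditions appear in [7, 8]. For a given generator, Briat [9] obtains necessary and sufficient operator conditions involving transition probabilities over a delay interval. Without delays, Markovian and arbitrary switching are compared in [10].

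Zohrabi, Zakeri, Abolmasoumi and Momeni [1] study sliding mode control with three pieces of data: a delay interval, a derivative bound for each mode, and transition rates that may be completely unknown. Their setting suggests a question that, to our knowledge, has not been asked. *How large must the multiplier be if one knows that the switching is Markovian, but nothing about its rates?*

We show that the optimal multiplier $\kappa^*$ for the LMI (4) below satisfies

$$\max\Big\{1,\tfrac1{10}\sqrt{N\rho}\Big\}\le\kappa^*\le3+9\sqrt{N\rho},\qquad \rho=1-h_1/h_2 .$$

The reason is that repeated reading requires accurate timing, and a finite Markov chain is a poor clock. This principle goes back to Aldous and Shepp [11]; see [12] for recent work. Here we need it in the form of maximal inequalities for non-reversible chains. We also need an interpolation between the system and its adjoint, because the gain of the delay operator is too large when $h_1/h_2$ is small.

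Section 2 states the problem and proves the estimates for Markov chains. Section 3 gives the stability theorem, its converse and the controller. Section 4 presents examples, and Section 5 concludes.

## 2. Problem statement and preliminaries

Let $r_t$ be a Markov chain on $\ell=\{1,\dots,N\}$ with constant generator $\Lambda=[\lambda_{ij}]$, and write $\Pi(t)=e^{t\Lambda}=[p_{ij}(t)]$. Consider

$$\dot z(t)=A_iz(t)+D_iz(t-\tau_i(t)),\qquad i=r_t,\quad z\in\mathbb R^n, \tag{1}$$

with a continuous initial function. This is the form of the sliding dynamics in [1]. The delays are deterministic $C^1$ functions with

$$0\le h_1\le\tau_i(t)\le h_2,\qquad \dot\tau_i(t)\le\mu_i<1. \tag{2}$$

Put $h_{21}=h_2-h_1>0$ and $\rho=h_{21}/h_2$. Nothing is assumed about the rates out of a set $\mathcal U$ of $U$ modes. For the others we assume only

$$|\lambda_{ii}|\le\eta,\qquad i\notin\mathcal U. \tag{3}$$

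Completely unknown rates correspond to $U=N$ and $\eta=0$.

**Definition 1.** System (1) is *stochastically stable* if $\mathsf E\int_0^\infty\|z\|^2dt<\infty$ for every initial function and mode. It *passes the test with multiplier* $\kappa>0$ if there are $P>0$ and $Q>0$ such that

$$\begin{bmatrix}A_i^TP+PA_i+\kappa Q&PD_i\\ *&-(1-\mu_i)Q\end{bmatrix}<0,\qquad i\in\ell. \tag{4}$$

We let $\kappa^*=\kappa^*(N,h_1,h_2)$ be the infimum of those $\kappa$ for which (4) implies stochastic stability in every dimension, for all delays (2) and all generators.

We use the following fact repeatedly. If $\phi\ge0$ is $C^1$ and $e^{\eta t}\phi(t)$ is nondecreasing, then

$$\max_{[a,b]}\phi\le\phi(b)+\eta\int_a^b\phi\,dt. \tag{5}$$

By the Kolmogorov equations, this applies to $p_{li}$ whenever $l\notin\mathcal U$ or $i\notin\mathcal U$.

For $\delta>0$ define $(Jf)(t)=\delta^{-1}\int_0^te^{-(t-s)/\delta}f(s)\,ds$. The first lemma uses the two-particle determinants of Karlin and McGregor [13].

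**Lemma 1.** *Let $G$ be a square matrix with nonnegative off-diagonal entries and nonpositive row sums. Every row $p(t)$ of $e^{tG}$ satisfies $\sum_i\int_0^\infty(p_i-Jp_i)^2dt\le\delta/2$.*

**Proof.** Let $p$ be row $j$. Enlarge $G$ by one state that jumps to $j$ at rate $1/\delta$. The solution $x$ of $\dot x=xG$ started at the new state equals $Jp$ on the old states.

The determinants $\omega_{vw}=p_vx_w-p_wx_v$ satisfy

$$\dot\omega_{vw}=\sum_u(G_{uv}\omega_{uw}+G_{uw}\omega_{vu}).$$

Since the off-diagonal coefficients are nonnegative, $|\omega_{vw}|$ satisfies the same relation with $\le$, almost everywhere. Let $\Omega=\sum_{v\ne w}|\omega_{vw}|$. Using $\sum_{v\ne w}G_{uv}\le-G_{uw}$ and $p_w\dot x_w-x_w\dot p_w=\sum_uG_{uw}\omega_{wu}$, we get

$$\dot\Omega\le-2\sum_{u\ne w}G_{uw}|\omega_{uw}|\le-2\sum_w|p_w\dot x_w-x_w\dot p_w|.$$

As $\Omega(0)=2$, the last sum has integral at most one. On the old states $\delta\dot x_i=p_i-x_i$, so

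$$p_i\dot x_i-x_i\dot p_i=\frac2\delta(p_i-x_i)^2+\frac d{dt}\big[x_i(x_i-p_i)\big].$$

The bracket vanishes at zero. It also vanishes at infinity, because $p$ and $x$ have the same limit. Integrating and summing proves the claim. ∎

**Lemma 2.** *Suppose (3) holds and $h_1>0$. For every $j$ and all $d_1,\dots,d_N\in[h_1,h_2]$,*

$$\sum_ip_{ji}(d_i)\le\kappa_1:=3+\eta h_{21}+2\sqrt{Uh_{21}/h_1}.$$

**Proof.** Let $G$ be the $\mathcal U\times\mathcal U$ block of $\Lambda$, and let $R(t)$ be $e^{tG}$ padded with zeros. Then $p_{ji}-R_{ji}$ is the probability of being at $i$ after a visit to $\ell\setminus\mathcal U$. By the strong Markov property, it is a mixture of delayed copies of the functions $p_{li}$ with $l\notin\mathcal U$. Hence (5) applies to it, and these terms contribute at most $1+\eta h_{21}$.

Put $Z=R-JR$. The semigroup law gives the convolution identity $R*R=tR$. Therefore

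$$Z*Z=tR-2J(tR)+J^2(tR)\ge tR-2t\,JR$$

entrywise. For $j\in\mathcal U$, the Cauchy–Schwarz inequality and Lemma 1 give

$$\sum_{i\in\mathcal U}(Z*Z)_{ji}(d_i)\le\sqrt{\delta/2}\sum_{i\in\mathcal U}\Big(\sum_{v\in\mathcal U}\|Z_{vi}\|_{L^2}^2\Big)^{1/2}\le\frac{U\delta}2 .$$

Also $\frac d{dt}JR\le R/\delta$, so $\sum_i(JR)_{ji}(d_i)\le1+h_{21}/\delta$. Thus

$$\sum_iR_{ji}(d_i)\le2+\frac{2h_{21}}\delta+\frac{U\delta}{2h_1}.$$

Minimize over $\delta$. ∎

In the next two lemmas $\Lambda$ is irreducible with stationary law $\nu$. We write $\|\cdot\|_\nu$ for vector and operator norms on $L^2(\nu)$, and $\dagger$ for the adjoint. Thus $\Pi^\dagger$ is the semigroup of the reversed chain, which also satisfies (3).

For $f\ge0$ put $(Mf)_i=\sup_{t\ge0}(\Pi(t)f)_i$. For reversible chains, $\|Mf\|_\nu\le2\|f\|_\nu$ [14]. Our substitute for general chains starts from the classical monotonicity of the Lorenz curve under a Markov evolution [15].

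**Lemma 3.** *For every $S\subset\ell$ and $f\ge0$,*

$$\sum_{i\in S}\nu_i(Mf)_i^2\le2.34\sqrt{|S|}\,\|f\|_\nu^2 .$$

**Proof.** Write $\bar f=\sum_i\nu_if_i$. We first prove that, for $\theta>0$,

$$2\theta\sum_i\nu_i^2\big((Mf)_i-\theta\big)_+\le\bar f^{\,2}. \tag{6}$$

Let $g(t)=\Pi(t)f$ and

$$u_i=(g_i-\theta)_+,\qquad H=\sum_i\nu_iu_i,\qquad F=\sum_{i,v}\nu_i\nu_v\min(u_i,u_v).$$

By analyticity, any interval $[0,t_1]$ splits into finitely many pieces on which the order of $g_1,\dots,g_N,\theta$ is fixed. On one piece, relabel so that $g_1\ge\dots\ge g_N$, with exactly $k$ values above $\theta$.

Put $m_l=\sum_{i\le l}\nu_i$ and $L_l=\sum_{i\le l}\nu_ig_i$. Stationary flows across a cut balance, so

$$\dot L_l=\sum_{i\le l<v}(\nu_i\lambda_{iv}g_v-\nu_v\lambda_{vi}g_i)\le0.$$

Hence $\nu_l|\dot g_l|=|\dot L_l-\dot L_{l-1}|\le-\dot L_l-\dot L_{l-1}$. Moreover,

$$\dot F=\sum_{l\le k}(m_l+m_{l-1})(\dot L_l-\dot L_{l-1}),\qquad \dot H=\dot L_k\le0,\qquad\theta m_k\le\bar f-H.$$

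Summation by parts yields

$$\sum_i\nu_i^2|\dot u_i|\le-\sum_{l\le k}(m_l-m_{l-1})(\dot L_l+\dot L_{l-1})=\dot F-2m_k\dot H\le\frac d{dt}\Big[F+\frac{(\bar f-H)^2}\theta\Big].$$

Now use $2\max_{[0,t_1]}u_i\le u_i(0)+u_i(t_1)+\int_0^{t_1}|\dot u_i|\,dt$, together with

$$\sum_i\nu_i^2u_i\le F\le m_kH\le H(\bar f-H)/\theta .$$

With $F$ and $H$ evaluated at $t_1$, this gives

$$2\sum_i\nu_i^2\max_{[0,t_1]}u_i\le2F+\frac{(\bar f-H)^2}\theta\le\frac{\bar f^{\,2}-H^2}\theta,$$

which proves (6).

Apply (6) to $(f-2\theta)_+$, whose maximal function is at least $Mf-2\theta$. By Cauchy–Schwarz,

$$\sum_{i\in S}\nu_i\sqrt{2\theta\big((Mf)_i-3\theta\big)_+}\le\sqrt{|S|}\sum_i\nu_i(f_i-2\theta)_+ .$$

Integrate over $\theta>0$. The left side becomes $\frac\pi{24}\sqrt{2/3}\sum_{i\in S}\nu_i(Mf)_i^2$, and the right side becomes $\frac14\sqrt{|S|}\|f\|_\nu^2$. The resulting constant is $3\sqrt6/\pi<2.34$. ∎

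Given $d_i\in[h_1,h_2]$, order the modes by increasing $d_i$, breaking ties by index, and call this order $\preceq$. Define

$$T_{ji}=p_{ji}(d_i),\qquad \Gamma_{li}=\begin{cases}p_{li}(d_i-d_l),&l\preceq i,\\0,&\text{otherwise.}\end{cases}$$

**Lemma 4.** *Under (3),*

$$\|T\|_\nu^2\le1+\eta h_{21}+2.34\sqrt U,\qquad\|\Gamma\|_\nu\le1+\eta h_{21}+6\sqrt U .$$

**Proof.** We have $(T^\dagger f)_i=(\Pi^\dagger(d_i)f)_i$. Lemma 3 for the reversed chain handles $i\in\mathcal U$. For $i\notin\mathcal U$, Jensen's inequality and (5) give

$$(T^\dagger f)_i^2\le(\Pi^\dagger(h_2)f^2)_i+\eta\int_{h_1}^{h_2}(\Pi^\dagger(t)f^2)_i\,dt.$$

Summing against $\nu$ proves the first bound.

By (5), the entries of $\Gamma$ outside the block $\mathcal U\times\mathcal U$ are dominated by those of $\Pi(h_{21})+\eta\int_0^{h_{21}}\Pi\,dt$. This matrix has norm at most $1+\eta h_{21}$. It remains to prove $\|\Gamma_{SS}\|_\nu\le6\sqrt{|S|}$ for every $S$. We use induction and the halving argument familiar from [16].

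Since $\sqrt{\nu_l/\nu_i}\,p_{li}\le1$, the norm is at most $|S|$. This suffices for $|S|\le36$.

Otherwise split $S$ into an earlier half $S_1$ and a later half $S_2$, each of size at most $19|S|/37$. Choose $d$ between their delays. The off-diagonal block factors as

$$\Gamma_{li}=\sum_vp_{lv}(d-d_l)\,p_{vi}(d_i-d),\qquad l\in S_1,\ i\in S_2.$$

Apply Lemma 3 to the first factor and to the adjoint of the second. The block has norm at most $2.34(|S_1||S_2|)^{1/4}$. Hence

$$\|\Gamma_{SS}\|_\nu\le\big(6\sqrt{19/37}+2.34/\sqrt2\big)\sqrt{|S|}<6\sqrt{|S|}.\qquad∎$$

## 3. Main results

We first describe the delay from the viewpoint of the value being read. For $s\ge0$, let $\vartheta_i(s)$ be the unique $t$ with $t-\tau_i(t)=s$. By (2),

$$d_i(s):=\vartheta_i(s)-s\in[h_1,h_2],\qquad0<(1-\mu_i)\vartheta_i'(s)\le1. \tag{7}$$

Mode $i$ reads $z(s)$ exactly when $I_i(s):=\mathbf 1\{r_{\vartheta_i(s)}=i\}$ equals one.

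Call a family $g_i(s)$ *local* if it is bounded, jointly measurable, and determined by the modes on $[s,\vartheta_i(s)]$. For a local complex family, consider the matrix equation

$$\dot\Phi=\hat A_{r_t}\Phi+\hat B_{r_t}w,\qquad\Phi(0)=I_n. \tag{8}$$

Here $w(t)=\sqrt{1-\mu_i}\,g_i(s)\hat C\Phi(s)$ if $r_t=i$ and $t=\vartheta_i(s)$ for some $s\ge0$, and $w(t)=0$ otherwise. The real coefficient matrices are assumed to satisfy

$$\hat A_i+\hat A_i^T+\hat B_i\hat B_i^T+\hat C^T\hat C\le0. \tag{9}$$

We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 5.** *Let the chain be irreducible and stationary. Then $\mathsf E\|\Phi(t_1)\|_F^2\le n$ for all $t_1\ge0$ under either of the following conditions.*

*(F) For all $s$, $\mathsf E[\sum_iI_i|g_i|^2\mid r_s]\le1$.*

*(B) There is a local family $c_i>0$ such that, for all $s$, $\sum_iI_i/c_i\le1$ and $\mathsf E[c_i|g_i|^2\mid I_i=1]\le1$ for each $i$.*

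**Proof.** Assume (F). By (9), $\frac d{dt}\|\Phi\|_F^2\le\|w\|_F^2-\|\hat C\Phi\|_F^2$. A change of variables and (7) give

$$\int_0^{t_1}\|w\|_F^2dt\le\int_0^{t_1}\sum_iI_i|g_i|^2\|\hat C\Phi(s)\|_F^2\,ds .$$

The matrix $\Phi(s)$ depends only on the modes up to time $s$. By the Markov property and (F), the right side has mean at most $\mathsf E\int_0^{t_1}\|\hat C\Phi\|_F^2ds$. The claim follows.

Assume (B). Solve the adjoint equation backward along each path:

$$-\dot\Psi=\hat A_{r_s}^T\Psi+\hat C^Tu,\qquad\Psi(t_1)=I_n,\qquad u(s)=\sum_iI_i\sqrt{1-\mu_i}\,\vartheta_i'\,\overline{g_i}\,v(\vartheta_i(s)).$$

Here $v(t)=\hat B_{r_t}^T\Psi(t)$ for $t\le t_1$, and $v(t)=0$ afterwards.

We have $\frac d{dt}(\Psi^*\Phi)=v^*w-u^*\hat C\Phi$. The same change of variables shows that its integral vanishes. Thus $\Phi(t_1)=\Psi(0)^*$.

By (9), $-\frac d{ds}\|\Psi\|_F^2\le\|u\|_F^2-\|v\|_F^2$. By Cauchy–Schwarz and (7),

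$$\|u(s)\|_F^2\le\sum_iI_ic_i|g_i|^2\,\vartheta_i'\,\|v(\vartheta_i(s))\|_F^2 .$$

The matrix $v(\vartheta_i(s))$ depends only on the modes from time $\vartheta_i(s)$ onward. Given $I_i=1$, it is therefore independent of $c_i|g_i|^2$. Using (B) and changing variables back, we obtain

$$\mathsf E\int_0^{t_1}\|u\|_F^2ds\le\sum_i\mathsf E\int_0^{t_1}\mathbf 1\{r_t=i\}\|v\|_F^2dt=\mathsf E\int_0^{t_1}\|v\|_F^2dt .$$

Hence $\mathsf E\|\Psi(0)\|_F^2\le n$. ∎

We can now state the stability theorem. Put $\kappa_1=\infty$ if $h_1=0$, and

$$\kappa_2=2+2\eta h_{21}+8.4\sqrt U .$$

**Theorem 1.** *Assume (2) and (3). If system (1) passes the test with $\kappa\ge\min(\kappa_1,\kappa_2)$, then $\mathsf E\|z(t)\|^2$ decays exponentially. In particular, it suffices that*

$$\kappa\ge3+2\eta h_{21}+9\sqrt{U\rho}. \tag{10}$$

*The conclusion persists under an additive forcing term that is bounded by a constant and vanishes after a fixed time.*

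**Proof.** If $\rho\le0.9$, then $h_{21}/h_1\le10\rho$, so (10) implies $\kappa\ge\kappa_1$. If $\rho>0.9$, it implies $\kappa\ge\kappa_2$.

*Step 1: reductions.* Change coordinates so that $P=I_n$. Since (4) is strict, we may increase $\kappa$ slightly. Then choose $\epsilon>0$ and $k$ such that:

- (4) holds with $A_i+\epsilon I_n$ in place of $A_i$;
- $k>\min(\kappa_1,\kappa_2)$, where these numbers are henceforth computed with $\eta+\epsilon$ in place of $\eta$;
- $ke^{2\epsilon h_2}\le\kappa$.

Add $\epsilon/N$ to every off-diagonal rate. The new chain is irreducible and satisfies (3) with the enlarged $\eta$. We work with its stationary version until Step 5.

By a Schur complement, (9) holds for

$$\hat A_i=A_i+\epsilon I_n,\qquad\hat B_i=(1-\mu_i)^{-1/2}D_iQ^{-1/2},\qquad\hat C=(\kappa Q)^{1/2}.$$

Let $X(t,t_0)$ be the fundamental matrix of (1), equal to $I_n$ at $t_0$ and zero before $t_0$. Then $e^{\epsilon t}X(t,0)$ solves (8) with

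$$g_i^0(s)=\kappa^{-1/2}e^{\epsilon d_i(s)}\le k^{-1/2}.$$

We claim that

$$\mathsf E\|X(t,0)\|_F^2\le ne^{-2\epsilon t}. \tag{11}$$

If $k>\kappa_1$, Lemma 2 gives (F), and (11) follows. So assume $k>\kappa_2$.

*Step 2: counting earlier readings.* For each $s$, form $\preceq$, $T$ and $\Gamma$ from the numbers $d_i(s)$. Put

$$\beta=1+\eta h_{21}+6\sqrt U,\qquad c_i=\frac1\beta\Big(\beta+\sum_{l\preceq i}I_l\Big)^2 .$$

This family is local. On the modes with $I_i=1$, the inner sums are distinct positive integers. Therefore

$$\sum_i\frac{I_i}{c_i}\le\sum_{m\ge1}\frac\beta{(\beta+m)^2}\le1.$$

Let $K_{ji}=\mathsf E[I_i\sqrt{c_i}\mid r_s=j]$. The Markov property gives $K=\beta^{1/2}T+\beta^{-1/2}T\Gamma$. By Lemma 4,

$$\|K\|_\nu\le2\sqrt\beta\,\|T\|_\nu\le\beta+\|T\|_\nu^2\le\kappa_2<k.$$

*Step 3: weights.* As in the usual converse to Schur's test, set

$$a=\sum_{m\ge0}(K^\dagger K/k^2)^m\mathbf 1,\qquad b=Ka/k.$$

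Then $Ka=kb$ and $K^\dagger b=k(a-\mathbf 1)\le ka$.

These vectors are Borel functions of $s$. They are bounded uniformly in $s$, because $\|K\|_\nu\le\kappa_2<k$. They are also bounded away from zero, because $a\ge\mathbf 1$ and $K_{jj}\ge e^{-|\lambda_{jj}|h_2}$. Hence

$$W_i(s)=\sqrt{c_i(s)}\;a_i(s)/b_{r_s}(s)$$

and its reciprocal are local. By stationarity,

$$\mathsf E\Big[\sum_iI_iW_i\,\Big|\,r_s=j\Big]=\frac{(Ka)_j}{b_j}=k,\qquad\mathsf E\Big[\frac{c_i}{W_i}\,\Big|\,I_i=1\Big]=\frac{(K^\dagger b)_i}{a_i}\le k. \tag{12}$$

*Step 4: interpolation.* We follow Stein's method of analytic families [17]. For $|\operatorname{Re}\zeta|\le1$, let $\Phi_\zeta$ solve (8) with $g_i=g_i^0W_i^{\zeta/2}$. On a bounded time interval, the Picard iterates converge uniformly in $\zeta$ and in the path. Thus $\zeta\mapsto\Phi_\zeta(t)$ is bounded and continuous on the strip, and analytic inside it, with values in the Hilbert space of square-integrable random matrices.

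By (12), condition (F) holds on $\operatorname{Re}\zeta=1$ and condition (B) holds on $\operatorname{Re}\zeta=-1$. Lemma 5 bounds the norm by $\sqrt n$ on both lines. The three-lines theorem gives the same bound at $\zeta=0$, which is (11).

*Step 5: the original chain.* Compare path densities on $[0,t]$. The law of the original chain started at $j$ is at most $\nu_j^{-1}e^{\epsilon t}$ times the stationary law used above. Shifted delays still satisfy (2). Hence, for the original chain,

$$\mathsf E\|X(t,t_0)\|_F^2\le\frac n{\min_j\nu_j}\,e^{-\epsilon(t-t_0)}.$$

Finally, $z(t)=X(t,0)z(0)+\int_0^tX(t,s)f(s)\,ds$, where $f$ collects the forcing and the terms that read the initial function. This $f$ is bounded by a constant and vanishes after a fixed time. Minkowski's inequality completes the proof. ∎

**Remark 1.** For constant delays $d_i$, the squared mean-square gain of the delay operator on adapted signals is $\max_j\sum_ip_{ji}(d_i)$. The upper bound is the computation under (F), and the signal $\mathbf 1\{r_s=j,\ 0\le s\le1\}$ attains it.

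When $h_1=0$, this number can approach $N$. Take $d_i=h_2R^{2(i-N)}$, and let mode $i<N$ jump to $i+1$ at rate $1/(Rd_i)$. Then $p_{1i}(d_i)\to1$ for every $i$ as $R\to\infty$. Theorem 1 therefore goes beyond the small-gain argument. The extra information comes from the identity $\Phi(t_1)=\Psi(0)^*$ between finite matrices.

**Remark 2.** For an irreducible reversible chain, the inequality of [14] can replace Lemma 3. It gives $\|T\|_\nu\le2$ and $\|\Gamma\|_\nu\le1+4\lceil\log_2N\rceil$. The same proof, without perturbing the rates, shows that $\kappa\ge4\sqrt{1+4\lceil\log_2N\rceil}$ suffices.

The next theorem shows that the order in Theorem 1 cannot be improved when all rates are unknown.

**Theorem 2.** *Let $N\ge2$ and $0\le h_1<h_2$.*

*(a) If $\kappa<\frac1{10}\sqrt{N\rho}$, there is a planar system with constant delays that passes the test and is not stochastically stable for some irreducible generator.*

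*(b) If $\kappa<N$, there is a planar system with constant delays that passes the test and is not asymptotically stable under some periodic switching signal. If $\kappa\ge N$, the test implies exponential stability for all delays (2) and all switching signals.*

**Proof.** Identify the modes with residues modulo $N$, and put $q=N/h_{21}$. The interval $[qh_1,qh_2]$ has length $N$, so it contains an integer $k_i\equiv i$ for every $i$. Set $\tau_i=k_i/q$ and $\mu_i=0$.

Let $\chi_i$ be the indicator of a set $V$ of modes, to be chosen, and put $\omega=|V|/N$. Consider

$$\dot a=\epsilon\big(-\alpha_ia+c\,b(t-\tau_i)\big),\qquad\dot b=\gamma(\chi_ia-b), \tag{13}$$

with positive parameters. Take $P=\operatorname{diag}(1/\epsilon,1/\gamma)$ and $Q=\kappa^{-1}\operatorname{diag}(\theta,1)$. The quadratic form of (4) at $(a,b,a_d,b_d)$ equals

$$-(b-\chi_ia)^2-\frac{(b_d-\kappa ca)^2+\theta a_d^2}\kappa-(2\alpha_i-\chi_i-\kappa c^2-\theta)a^2. \tag{14}$$

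Choose $c=\sqrt{\omega/\kappa}$ and $\alpha_i=(\chi_i+\omega)/2+\theta$. Then the test holds for all $\epsilon,\gamma,\theta>0$. The average of the $\alpha_i$ is $\bar\alpha=\omega+\theta$.

(a) Let each mode $i$ jump to $i+1$ at rate $q$. Let $V$ consist of the residues of the integers of modulus at most $\sqrt{3N/\rho}$. Since $N/\rho\ge2$, we have $\omega\le4.2/\sqrt{N\rho}$. Thus $\kappa\omega<4/9$, that is, $\frac23c>\omega$.

The number of jumps in time $\tau_i$ is Poisson with mean $k_i\le N/\rho$. Chebyshev's inequality gives

$$\sum_{j\in V}p_{ji}(\tau_i)\ge\tfrac23\qquad\text{for every }i.$$

Put $a_i(t)=\mathsf E[a(t)\mathbf 1\{r_t=i\}]$, and define $b_i$ likewise. For $t\ge h_2$, the Markov property gives

$$\begin{aligned}\dot a_i&=q(a_{i-1}-a_i)-\epsilon\alpha_ia_i+\epsilon c\sum_jp_{ji}(\tau_i)\,b_j(t-\tau_i),\\ \dot b_i&=q(b_{i-1}-b_i)+\gamma(\chi_ia_i-b_i).\end{aligned} \tag{15}$$

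Solve $q(\xi_{i-1}-\xi_i)=\alpha_i-\bar\alpha$, which is possible because the right sides sum to zero. Set

$$a_i^*=1+\epsilon\xi_i,\qquad b_i^*=\frac{\gamma\chi_ia_i^*}{\gamma+q}.$$

At this constant vector, the second right side of (15) equals $qb_{i-1}^*$. The first is at least

$$\epsilon\Big(\frac{2c\gamma}{3(\gamma+q)}-\omega-\theta\Big)-O(\epsilon^2).$$

Take $\theta$ small, $\gamma$ large, and then $\epsilon$ small. Then $a^*>0$, and $(a^*,b^*)$ is a subsolution of the cooperative system (15).

Start (13) from the constant function $(1,1)$. On $[h_2,2h_2]$ all $a_i,b_i$ are positive, so they dominate a positive multiple of the subsolution. By comparison they do so at all later times. Hence $\mathsf Ea(t)$ stays bounded away from zero, and stochastic stability fails.

(b) Take $V=\{N\}$ and $r_t\equiv\lfloor qt\rfloor\pmod N$. Now $\omega=1/N<c$. The map $t\mapsto t-\tau_{r_t}$ carries every switching interval onto an interval of mode $N$.

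For $0<\delta<1$, let $b^*$ be the periodic solution of $\dot b=\gamma((1-\delta)\chi_{r_t}-b)$. It lies in $[0,1]$, and its mean over an interval of mode $N$ is at least $(1-\delta)(1-q/\gamma)$. Thus the periodic function $e(t)=c\,b^*(t-\tau_{r_t})-(1+\delta)\alpha_{r_t}$ has mean

$$\bar e\ge c(1-\delta)(1-q/\gamma)-(1+\delta)\bar\alpha. \tag{16}$$

This is positive for small $\delta,\theta$ and large $\gamma$.

Put $a^*(t)=1+\epsilon\int_0^t(e-\bar e)\,ds$. For small $\epsilon$ we have $|a^*-1|\le\delta$. Then $(a^*,b^*)$ is a periodic subsolution of (13), and the solution with this initial function satisfies $a\ge1-\delta$ forever.

If $\kappa\ge N$, normalize as in Step 1 of Theorem 1 with $k=N$. Since $\sum_iI_i\le N$, the estimate under (F) holds along every switching signal without taking expectations. This gives exponential stability. ∎

The equation $\dot z=-z+z(t-h_2)$ has constant solutions and passes the test for every $\kappa<1$. Together with Theorems 1 and 2, this proves

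$$\max\Big\{1,\tfrac1{10}\sqrt{N\rho}\Big\}\le\kappa^*\le\min\big\{N,\ 3+9\sqrt{N\rho}\big\}.$$

**Remark 3.** In the estimate of $\mathfrak LV_2$ in [1], the lower limit $t-\tau_j(t)$ is replaced by $t-h_2$ in every term of $\sum_j\lambda_{ij}\int z^TQ_{2j}z\,ds$. For $j=i$ the coefficient is negative, so this is not an upper bound. With a common weight, the step would remove the cost of delay jumps and justify (4) with $\kappa=1$. Theorem 2(a) shows that this cost is real.

We finally turn to control. Consider a plant in regular form,

$$\dot x=\bar A_ix+\bar A_{di}x(t-\tau_i(t))+\begin{bmatrix}0\\B_{2i}\end{bmatrix}(u+F_iw), \tag{17}$$

with $x=(x_1,x_2)$, $B_{2i}$ invertible and $\|F_iw\|\le f_i$. The state and the mode are measured. Unlike [1], we require the same coordinates in all modes, which means that the input matrices have a common range. The sliding variable is $\sigma=Sx$ with $S=[C\ \ I]$, and the reaching law is a standard unit-vector law [18].

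**Theorem 3.** *Assume (2), (3) and $\kappa\ge\min(\kappa_1,\kappa_2)$. Suppose $X>0$, $\hat Q>0$ and $Y$ satisfy, for every $i$,*

$$\begin{bmatrix}\Theta_i+\Theta_i^T+\kappa\hat Q&\bar A_{d11i}X-\bar A_{d12i}Y\\ *&-(1-\mu_i)\hat Q\end{bmatrix}<0,\qquad\Theta_i=\bar A_{11i}X-\bar A_{12i}Y .$$

*Let $C=YX^{-1}$, $\varepsilon_0>0$, and*

$$u=-B_{2i}^{-1}\Big\{S\bar A_ix+\Big(\|S\bar A_{di}\|\max_{[t-h_2,\,t-h_1]}\|x\|+\|B_{2i}\|f_i+\varepsilon_0\Big)\frac\sigma{\|\sigma\|}\Big\}.$$

*Then every Filippov solution of (17) has $\sigma(t)=0$ for $t\ge t^*=\|\sigma(0)\|/\varepsilon_0$, and $\mathsf E\|x(t)\|^2$ decays exponentially.*

**Proof.** Where $\sigma\ne0$, substitution gives $\frac d{dt}\|\sigma\|\le-\varepsilon_0$. Since $\sigma$ is continuous at mode jumps, the first claim follows.

As $x_2=\sigma-Cx_1$, the component $x_1$ solves (1) with

$$A_i=\bar A_{11i}-\bar A_{12i}C,\qquad D_i=\bar A_{d11i}-\bar A_{d12i}C,$$

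and with forcing $\bar A_{12i}\sigma(t)+\bar A_{d12i}\sigma(t-\tau_i(t))$. The forcing is bounded by a constant and vanishes after $t^*+h_2$. Congruence by $\operatorname{diag}(X^{-1},X^{-1})$ turns the LMI into (4) with $P=X^{-1}$ and $Q=X^{-1}\hat QX^{-1}$. Theorem 1 applies. ∎

## 4. Numerical examples

Take the delay interval $[0.3,0.5]$ used in [1], with $N=24$ and completely unknown rates. Let $\chi_{24}=1$ and $\chi_i=0$ otherwise. Set

$$A_i=\begin{bmatrix}-0.06-0.5\chi_i&0\\1200\chi_i&-1200\end{bmatrix},\quad D_i=\begin{bmatrix}0&0.1\\0&0\end{bmatrix},\quad\tau_i=\begin{cases}(i+48)/120,&i\le11,\\(i+24)/120,&i\ge12.\end{cases}$$

This is (13) with $\epsilon=1$, $\gamma=1200$, $c=0.1$ and $q=120$.

**Case I: Markovian switching.** Here $\kappa_1=3+2\sqrt{16}=11$. By (14), the test holds with $\kappa=11$ and

$$P=\operatorname{diag}(1,1/1200),\qquad Q=\tfrac1{11}\operatorname{diag}(0.005,1).$$

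The system is therefore stochastically stable for every choice of its 552 transition rates.

**Case II: periodic switching.** Visit the modes cyclically, spending time $1/120$ in each. With $\delta=0.02$, inequality (16) gives $\bar e\ge0.0882-0.0825>0$. The positive and negative parts of $e$ each have integral at most $0.02$ over the period $0.2$. Hence $|a^*-1|\le0.02$, and there is a solution with $a(t)\ge0.98$ for all $t$.

No criterion that also guarantees stability under arbitrary switching can therefore certify Case I.

## 5. Conclusion

For delays satisfying (2), the optimal multiplier in the Krasovskii test with mode-independent variables has order $1+\sqrt{N(1-h_1/h_2)}$ under unknown Markovian switching. Under arbitrary switching it equals $N$. Planar systems attain both orders, and the upper bound gives a sliding mode design for plants with a common input range. The numerical constants, and the term $\eta h_{21}$ for partly known rates, are not claimed to be optimal.

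## References

1. Zohrabi N, Zakeri H, Abolmasoumi AH, Momeni HR. Robust adaptive sliding mode control of Markovian jump systems with uncertain mode-dependent time-varying delays and partly unknown transition probabilities. arXiv:1710.00861.
2. Zhang L, Boukas EK. Stability and stabilization of Markovian jump linear systems with partly unknown transition probabilities. Automatica. 2009;45:463–468.
3. Zhang L, Lam J. Necessary and sufficient conditions for analysis and synthesis of Markov jump linear systems with incomplete transition descriptions. IEEE Trans. Automat. Control. 2010;55:1695–1701.
4. Boukas EK, Liu Z. Robust stability and stabilizability of Markov jump linear uncertain systems with mode-dependent time delays. J. Optim. Theory Appl. 2001;109:587–600.
5. Xu S, Chen T, Lam J. Robust $H_\infty$ filtering for uncertain Markovian jump systems with mode-dependent time delays. IEEE Trans. Automat. Control. 2003;48:900–907.
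6. Gu K, Kharitonov VL, Chen J. Stability of Time-Delay Systems. Birkhäuser; 2003.
7. Demirel B, Briat C, Johansson M. Deterministic and stochastic approaches to supervisory control design for networked systems with time-varying communication delays. arXiv:1303.6837.
8. Xiong L, Zhou X, Qiu J, Lei J. Stability analysis for Markovian jump neutral systems with mixed delays and partially known transition rates. Abstr. Appl. Anal. 2012; Article 450168.
9. Briat C. Covariance systems on Hilbert spaces. arXiv:2612.42325.
10. Chitour Y, Mazanti G, Monmarché P, Sigalotti M. On the gap between deterministic and probabilistic Lyapunov exponents for continuous-time linear systems. Electron. J. Probab. 2023;28.
11. Aldous D, Shepp L. The least variable phase type distribution is Erlang. Stochastic Models. 1987;3:467–473.
12. Baumann M, Linnhoff-Popien C. Can one hear the size of a clock? arXiv:2611.10252.
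13. Karlin S, McGregor J. Coincidence probabilities. Pacific J. Math. 1959;9:1141–1164.
14. Starr N. Operator limit theorems. Trans. Amer. Math. Soc. 1966;121:90–115.
15. Ruch E, Schranner R, Seligman TH. The mixing distance. J. Chem. Phys. 1978;69:386–392.
16. Christ M, Kiselev A. Maximal functions associated to filtrations. J. Funct. Anal. 2001;179:409–425.
17. Stein EM. Interpolation of linear operators. Trans. Amer. Math. Soc. 1956;83:482–492.
18. Edwards C, Spurgeon SK. Sliding Mode Control: Theory and Applications. Taylor & Francis; 1998.
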